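# Data-driven Safety Verification without Identification: a Near-Quadratic Sample Complexity for Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how many noisy measurements are needed to verify that a partly unknown linear system is safe for all time. We consider stable single-input single-output systems of order $n$ with known poles and unknown output and feedthrough coefficients. Inputs are bounded, the measurement noise is white Gaussian with variance $\sigma^2$, and the safety margin is $\epsilon$. Sample counts are in units of $\sigma^2/\epsilon^2$, and upper bounds carry an additive term that depends only on the poles.

For every choice of poles, a randomised open-loop experiment verifies safety with $O(n^2\log^2n)$ samples. For poles in a fixed sector, every experiment, adaptive or not, needs order $n^2/\log n$. For such poles we also find the exact order of the cost of $\ell_1$ identification, an explicit quantity $\Gamma$ that ranges from $n^2$ to $n^3$. Verification with a deterministic open-loop input costs order $\Gamma/\log n$, and the flat-prior Bayesian confidence needs order $\Gamma$ open-loop samples. When the poles lie in a fixed sector but are unknown, the quadratic bound persists up to logarithms of the order, the largest time constant and the margin.

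## 1 Introduction

Formal verification needs a model, and models of physical systems are usually obtained from experiments. Experiments are slow and noisy. The amount of data that a guarantee requires is therefore a basic cost of verification.

Haesaert, Van den Hof and Abate [1] proposed to expand a linear time-invariant (LTI) system in orthonormal basis functions, to compute the parameters that satisfy a temporal logic property, and to report the posterior probability of that set. Experiment design for this method was begun in [2] and is listed as future work in [1]. An extension to signal temporal logic is given in [3]. These works leave open how much data is necessary, and whether verifying a property is cheaper than identifying the system.

Several related costs are known. Under adversarial noise, $\ell_1$ identification can need exponentially many samples [4,5]. Under Gaussian noise, estimating the $H_\infty$ norm of a finite impulse response (FIR) model is at most a logarithmic factor cheaper than identifying it [6]. Estimating the $\ell_1$ norm of a Gaussian mean saves a logarithm over estimating the mean [7,8], and the corresponding tests are studied in [9].

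The closest results concern linear bandits, where each regressor is chosen freely [10,11]. It is shown in [11] that, for estimating the optimal value, a fixed design is optimal on the cube, whereas randomisation helps on the ball. The FIR case of our results is the counterpart of the cube, and we claim no novelty for its lower bound. For a general dynamical system the regressor is the state, which cannot be chosen freely. Steering it before each measurement would multiply the cost by the settling time.

In this contribution we show that no such factor is needed. We also show that multiple time scales make identification more expensive, but have almost no effect on verification. Let $m_a$ be the number of poles whose time constant lies in the $a$-th octave, and let $\Gamma=(\sum_am_a^{2/3})^3$. With the conventions of the abstract, the costs are as follows.

| Task | Any stable poles | Poles in a fixed sector |
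|---|---|---|
| $\ell_1$ identification, any experiment | $O(n^3)$ | $\Theta(\Gamma)$ |
| Verification, deterministic open-loop input | $O(n^3/\log n)$ | $\Theta(\Gamma/\log n)$ |
| Verification, any experiment | $O(n^2\log^2n)$ | $\Omega(n^2/\log n)$ |

This answers two questions about the method of [1] for poles in a fixed sector. Its Bayesian step, with a flat prior and open-loop data, pays the full price of identification (Corollary 6). Its modelling step, which embeds unknown poles in a fixed basis, loses only logarithms (Theorem 8).

## 2 General Framework and Problem Statement

Let $(A,B)$ be a known real reachable single-input pair of order $n\ge2$. Its eigenvalues $\lambda_1,\dots,\lambda_n$, the poles, satisfy $|\lambda_i|\le\rho<1$. As in [1], the model set is
$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),\qquad x(0)=0,$$
with unknown $(C,D)\in\mathbb R^{n+1}$. We identify a model with its impulse response $g_0=D$, $g_k=CA^{k-1}B$. These sequences form a space $\mathcal V$ of dimension $n+1$.

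The property of interest is $\psi=\Box(|y|\le1)$, under all inputs with $|u(t)|\le1$. It holds exactly when $\|g\|_1\le1$.

### 2.1 Experiments and Sample Complexity

An experiment of length $N$ applies inputs $u(t)\in[-1,1]$ for $0\le t<N$ and records $y(t)+e(t)$, where the $e(t)$ are independent $\mathcal N(0,\sigma^2)$. Inputs may depend on past measurements and on private randomness. An experiment is *open-loop* if its inputs do not depend on the measurements.

**Definition 1 (Sample complexity).** Fix $0<\epsilon\le1/2$.

- $N_{\rm ver}$ is the least $N$ for which some experiment and decision rule decide $\psi$ correctly with probability at least $3/4$, for every $g\in\mathcal V$ with $|\,\|g\|_1-1|\ge\epsilon$.
- $N_{\rm fix}$ is the same quantity for deterministic open-loop inputs.
- $N_{\rm id}$ is the least $N$ for which some experiment and estimator achieve $\|\hat g-g\|_1\le\epsilon$ with probability at least $3/4$, for every $g\in\mathcal V$.

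**Problem 1.** *Determine these quantities as functions of the poles.*

We write
$$\gamma=\sigma^2/\epsilon^2,\qquad T=n/(1-\rho),\qquad N_0=T(\sqrt n+\log T).$$
The symbol $\lesssim$ hides an absolute constant, and $\lesssim_\kappa$ a constant depending only on $\kappa$. The letter $c$ denotes small positive absolute constants.

**Definition 2 (Sectors and octaves).** The poles are *$\kappa$-sectorial* if $|1-\lambda_i|\le\kappa(1-|\lambda_i|)$ for all $i$. Octave $a\ge0$ consists of the poles with $2^{-a-1}<1-|\lambda_i|\le2^{-a}$. Their number, with multiplicity, is $m_a$, and
$$\Gamma=\Big(\sum_am_a^{2/3}\Big)^3\in[n^2,n^3].$$

Poles in $[0,1)$ are 1-sectorial, however close they are to 1.

### 2.2 Information and Bayesian Confidence

An input defines the quadratic form $J(g)=\sum_{t<N}(g*u)(t)^2$ on $\mathcal V$. Under the flat prior, the posterior is Gaussian with covariance $\sigma^2J^{-1}$, centred at the least-squares estimate. The *confidence* of [1] is the posterior probability that $\|g\|_1\le1$. We set it to zero if $J$ is singular.

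For any positive definite form $J$, a *$J$-estimate* is a Gaussian element of $\mathcal V$ with mean $g$ and covariance $\sigma^2J^{-1}$. Its $k$-th entry has standard deviation $\sigma s_k(J)$, where
$$s_k(J)=\sup\{|h_k|:h\in\mathcal V,\ J(h)\le1\}.$$
In an open-loop experiment, least squares yields a $J$-estimate conditionally on the input.

## 3 Sample Complexity of Safety Verification for LTI Systems

### 3.1 Model Set and Input Spectra

Write $G(z)=\sum_kg_kz^k$, and similarly for other sequences. Integrals over circles use normalised arc length. The transforms of elements of $\mathcal V$ are the functions $p(z)/\prod_i(1-\lambda_iz)$, with $p$ a real polynomial of degree at most $n$. Their complex span is $H^2\ominus bH^2$, where
$$b(z)=z\prod_i\frac{z-\bar\lambda_i}{1-\lambda_iz}.$$

The function $G/b$ is analytic on $|z|\ge1$, including infinity, so $|G|\le|b|\,\|G\|_\infty$ there. On $|z|=1+1/(2T)$, each of the $n$ fractions in $b$ has modulus at most $1+2/n$. Cauchy's estimates therefore give
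$$|g_k|\lesssim e^{-ck/T}\|G\|_\infty,\qquad \|G'\|_\infty\lesssim T\|G\|_\infty.\tag{1}$$

A *spectrum* is a finite positive measure $w$ on the unit circle, of mass $|w|$. It defines the form $\|G\|_w^2=\int|G|^2dw$, and we speak accordingly of $w$-estimates and of $s_k(w)$. Let $w_\infty$ be a probability measure that maximises the Gram determinant of a basis of $H^2\ominus bH^2$. The first-order optimality condition, due to Kiefer and Wolfowitz [12], is
$$\|G\|_\infty^2\le(n+1)\|G\|_{w_\infty}^2.\tag{2}$$

The first lemma realises any spectrum by one bounded input.

**Lemma 1.** *(a) There is an absolute $K$ such that, for every spectrum $w$ and every $N\ge K(|w|+N_0)$, some deterministic input of length $N$ satisfies*
$$J(g)\ge\|G\|_w^2\quad\text{and}\quad J(g)\gtrsim N\|G\|_\infty^2/n\qquad(g\in\mathcal V).$$
*(b) Suppose $J\ge J_1+\dots+J_r$, with each $J_i$ positive definite. Adding data-independent noise to $r$ copies of a $J$-estimate produces independent $J_i$-estimates.*

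**Proof.** (a) Put $L=\lfloor N/2\rfloor$ and $v=\frac12(w/|w|+w_\infty)$. By (2), $\|G\|_\infty\le2\sqrt n\|G\|_v$. Move the mass of $v$ to the nearest $L$-th roots of unity. By (1), this changes $\|G\|_v$ by at most half when $K$ is large. Since $|G(\bar\xi)|=|G(\xi)|$, we may place all the mass on the points $e^{2\pi il/L}$, $0\le l\le L/2$. Call the weights $a_l^2$.

We use Nazarov's theorem [13]: given a real orthonormal system $(f_l)$ on a probability space with $|f_l|\le\sqrt2$, and numbers with $\sum a_l^2\le1$, there is a real $u$ with $|u|\le1$ and $|\langle u,f_l\rangle|\ge c|a_l|$ for all $l$. Apply it to the normalised cosines on $\mathbb Z/L\mathbb Z$, and repeat $u$ periodically.

By Parseval's identity, the steady-state response has energy $\gtrsim L\|G\|_v^2$ per period. For $L\le t<2L$ the actual response differs from it by at most
$$\sum_{k>L}|g_k|\lesssim T\sqrt n\,e^{-cL/T}\|G\|_v .$$
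For large $K$ this is an arbitrarily small multiple of $\|G\|_v$. Hence $J(g)\gtrsim N\|G\|_v^2$, which gives both claims.

(b) For any linear functionals $\ell_i$ with sum $\ell$,
$$\ell^TJ^{-1}\ell=\sup_h\big(2\ell(h)-J(h)\big)\le\sum_i\ell_i^TJ_i^{-1}\ell_i .$$
So the desired joint covariance dominates that of $r$ identical copies. Add Gaussian noise whose covariance is the difference. ∎

Next we divide the impulse response into the windows $I_j=\{k:2^j\le k+1<2^{j+1}\}$, $j\ge0$, and construct a spectrum for each. The number $\nu_j$ below acts as the dimension of window $j$. The essential point is that these dimensions add up to $O(n)$, wherever the poles lie.

**Lemma 2.** *There are probability densities $w_j$ on the circle and numbers $\nu_j>0$ such that*
$$\sum_{k\in I_j}s_k(w_j)\le\nu_j,\qquad\sum_j\nu_j\lesssim n,\qquad\sum_j\nu_j^{2/3}\lesssim n.$$
*For $\kappa$-sectorial poles, also $\sum_j\nu_j^{2/3}\lesssim_\kappa\Gamma^{1/3}$.*

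**Proof.** We use a power of the reproducing kernel, a device known from Bernstein inequalities for model spaces [14]. For $|z|<1$,
$$\sum_k\binom{k+2}2g_kz^k=\int G(\xi)\left(\frac{1-b(z)\overline{b(\xi)}}{1-z\bar\xi}\right)^3d\xi .$$
Indeed, on expanding the numerator, every term containing $\overline{b(\xi)}$ integrates to zero because $G\perp bH^2$.

Let $r_j=1-2^{-j-1}$ and
$$q_j(\xi)=16\cdot2^{-j}\int_{|z|=r_j}\frac{|b(z\xi)-b(\xi)|^2}{|1-z|^3},\qquad\nu_j=\int q_j,\qquad w_j=q_j/\nu_j.\tag{3}$$
For $k\in I_j$ we have $\binom{k+2}2\ge4^j/2$ and $r_j^k\ge1/4$. Extract the $k$-th coefficient on $|z|=r_j$, and bound one factor of the numerator by 2. This gives
$$|g_k|\le2^{-j}\int|G|q_j\le2^{-j}\nu_j\|G\|_{w_j}.$$
Since $|I_j|=2^j$, the first claim follows.

Let $b_i$ be the Taylor coefficients of $b$. Use Parseval's identity in $\xi$, together with
$$|1-z^i|^2\le4\min\{1,(i|1-z|)^{3/2}\},\qquad\int_{|z|=r_j}|1-z|^{-s}\lesssim2^{j(s-1)}\quad(\tfrac32\le s\le3).$$
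We obtain
$$\nu_j\lesssim\sum_{i\ge1}|b_i|^2\min\{2^j,\ i^{3/2}2^{-j/2}\}.\tag{4}$$
Summing over $j$ gives $\sum_j\nu_j\lesssim\sum_ii|b_i|^2=\deg b=n+1$. The two bounds on $\sum_j\nu_j^{2/3}$ are derived in Part 1 of the Appendix. ∎

### 3.2 Safety Verification with Fixed and Randomised Inputs

Identification must resolve every window. Verification needs only the sum of the window norms, so it can measure all windows coarsely and correct the bias on a random selection.

**Theorem 3.** *For all stable poles,*
$$N_{\rm id}\lesssim\gamma n^3+N_0,\qquad N_{\rm fix}\lesssim\gamma\frac{n^3}{\log n}+N_0,\qquad N_{\rm ver}\lesssim\gamma n^2\log^2n+N_0.$$
*For $\kappa$-sectorial poles,*
$$N_{\rm id}\lesssim_\kappa\gamma\Gamma+N_0,\qquad N_{\rm fix}\lesssim_\kappa\gamma\frac{\Gamma}{\log n}+N_0,\qquad N_{\rm ver}\lesssim_\kappa\gamma n^2\log^2\frac{2\Gamma}{n^2}+N_0.$$
*All these bounds are achieved by open-loop experiments.*

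**Proof.** Let $Z=\max\{n^{2/3},\sum_j\nu_j^{2/3}\}$. By Lemma 2, $Z^3\lesssim n^3$, and $Z^3\lesssim_\kappa\Gamma$ in the sectorial case. Put $F_j(g)=\sum_{k\in I_j}|g_k|$.

**1. Identification.** Take $p_j=\nu_j^{2/3}/Z$ and
$$w=\frac{|b'|}{n+1}+\sum_jp_jw_j .$$
Then $|w|\le2$ and
$$\sum_ks_k(w)\le\sum_j\nu_j/\sqrt{p_j}\le Z^{3/2}.\tag{5}$$
Lemma 1 provides a $Pw$-estimate $\hat g$ from $O(P+N_0)$ samples. It satisfies $\mathbb E\|\hat g-g\|_1\le\sigma Z^{3/2}/\sqrt P$, so $P=16\gamma Z^3$ suffices.

**2. Fixed input.** We first show that
$$\|g\|_1\le3Z^{3/2}n^{-1/6}\|G\|_w\qquad(g\in\mathcal V).\tag{6}$$
On the circle, $\tilde G=b\bar z\bar G$ belongs to $H^2$. Differentiating in the angle and pairing with $\tilde G$ gives
$$0\le\sum_kk|\tilde g_k|^2=\int(|b'|-1)|G|^2-\sum_kkg_k^2 .$$
Consequently $\sum_jF_j(g)^2\le\sum_k(k+1)g_k^2\le(n+1)\|G\|_w^2$.

At most $Z$ windows have $\nu_j>1$, so these contribute at most $\sqrt{Z(n+1)}\,\|G\|_w$ to $\|g\|_1$. For the other windows, use $F_j(g)\le\nu_j\|G\|_{w_j}$. By Cauchy–Schwarz they contribute at most
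$$\Big(\sum_{\nu_j\le1}\nu_j^2/p_j\Big)^{1/2}\|G\|_w\le Z\|G\|_w.$$
Since $Z\ge n^{2/3}$, (6) follows.

We now reduce the bias of the absolute value, following the trigonometric method of [7]. Let
$$f(x)=\frac2\pi\int_0^\Omega\frac{1-e^{\omega^2/2}\cos\omega x}{\omega^2}\,d\omega .$$
Recall that $|x|=\frac2\pi\int_0^\infty(1-\cos\omega x)\omega^{-2}d\omega$. For standard normal $\zeta$, it follows that $\big|\mathbb Ef(x+\zeta)-|x|\big|\le4/(\pi\Omega)$. The second mean value theorem gives $|f'|\lesssim e^{\Omega^2/2}$.

Let $\sigma_k$ be the standard deviation of $\hat g_k$, and put $\hat F=\sum_k\sigma_kf(\hat g_k/\sigma_k)$. Entries with $\sigma_k=0$ vanish on $\mathcal V$ and are omitted. By (5), the bias of $\hat F$ is $\lesssim\sigma Z^{3/2}/(\Omega\sqrt P)$. By (6) and the Gaussian Poincaré inequality, its standard deviation is $\lesssim e^{\Omega^2/2}n^{-1/6}\sigma Z^{3/2}/\sqrt P$.

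Take $\Omega^2=\frac16\log n$, and let $P$ be a large multiple of $\gamma Z^3/\log n$. Then comparing $\hat F$ with 1 verifies $\psi$.

**3. Randomised input.** We first reduce to finitely many windows. By (1) and (2), there is $j_*\lesssim\log T$ with $\sum_{k+1\ge2^{j_*}}s_k(w_\infty)\le n$. Merge all windows $j\ge j_*$ into one, with $w_{j_*}=w_\infty$ and $\nu_{j_*}=n$. Increase every $\nu_j$ by $(j_*+1)^{-2}$. Then $\nu=\sum_j\nu_j$ satisfies $n\le\nu\lesssim n$, and $\sum_j\nu_j^{2/3}\le3Z$. By Minkowski's inequality, any $P'w_j$-estimate $\hat g$ satisfies
$$\mathbb E\big(F_j(\hat g)-F_j(g)\big)^2\le\sigma^2\nu_j^2/P'.\tag{7}$$

Set $\pi_j=\nu_j/\nu$ and $L_j=\lfloor\log_2(1/\pi_j)\rfloor$. Jensen's inequality gives
$$H:=\sum_j\pi_j(1+L_j)\le1+3\log_2\sum_j\pi_j^{2/3}\le1+\log_2(27Z^3/n^2).$$

We use a randomised telescoping sum, as in multilevel Monte Carlo [15,16]. For $0\le l\le L_j$, put $P_{jl}=2^l\pi_jP$ and draw independent Bernoulli variables $\chi_{jl}$ of mean $2^{-l}$. Whenever $\chi_{jl}=1$, request a $P_{jl}w_j$-estimate $\hat g^{jl}$. If $l\ge1$, also request a $P_{j,l-1}w_j$-estimate $\tilde g^{jl}$.

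By Lemma 1, one input supplies all requested estimates, independently and with the prescribed laws. Define
$$Y_{j0}=F_j(\hat g^{j0}),\qquad Y_{jl}=F_j(\hat g^{jl})-F_j(\tilde g^{jl}),\qquad\hat F=\sum_{j,l}2^l\chi_{jl}Y_{jl}.\tag{8}$$
The laws of the estimates do not depend on the selection, so all the $Y_{jl}$ and $\chi_{jl}$ may be treated as independent.

The mean of $\hat F$ telescopes to $\sum_j\mathbb EF_j(\hat g^{jL_j})$. Since $P_{jL_j}>P/2$, (7) bounds the bias by $\sigma\nu\sqrt{2/P}$. Again by (7), each summand of $\hat F$ has variance at most
$$6\cdot2^l\sigma^2\nu_j^2/P_{jl}=6\sigma^2\nu^2\pi_j/P.$$
The mean square error is therefore at most $8\sigma^2\nu^2H/P$. With $P=1024\gamma\nu^2H$, the error exceeds $\epsilon/4$ with probability at most $1/8$.

The total requested mass has mean at most $\frac32PH$. It exceeds $12PH$ with probability at most $1/8$, and in that case we answer arbitrarily. Otherwise we compare $\hat F$ with 1. The experiment has length $O(PH+N_0)=O(\gamma n^2H^2+N_0)$. ∎

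### 3.3 Lower Bounds and the Cost of Bayesian Confidence

In this subsection the poles are $\kappa$-sectorial. The next lemma, proved in Part 2 of the Appendix, supplies impulse responses that are spread out in time. Those of different octaves occupy nearly disjoint frequency bands, so they compete for input power.

**Lemma 4.** *There is a set $\mathcal A$ of nonempty octaves with $\sum_{a\in\mathcal A}m_a\gtrsim n$ and $\sum_{a\in\mathcal A}m_a^{2/3}\gtrsim\Gamma^{1/3}$. Moreover, there are $\phi_{ai}\in\mathcal V$, for $a\in\mathcal A$ and $0\le i<m_a$, and functions $Q_a$ on the circle, such that*
$$\phi_{ai}(0)=0,\qquad\|\phi_{ai}\|_1\le1,\qquad|\Phi_{ai}|\le Q_a,\qquad\sum_aQ_a^2\le1,$$
*and, for all weights $\alpha_a\ge0$,*
$$\sum_{k\ge1}\max_{a,i}\alpha_a|\phi_{ai}(k)|\gtrsim_\kappa\sum_{a\in\mathcal A}\alpha_am_a.\tag{9}$$

**Theorem 5.** *For $\kappa$-sectorial poles,*
$$N_{\rm id}\gtrsim_\kappa\gamma\Gamma,\qquad N_{\rm fix}\gtrsim_\kappa\gamma\frac\Gamma{\log n},\qquad N_{\rm ver}\gtrsim_\kappa\gamma\frac{n^2}{\log n}.$$

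**Proof. 1. A small-ball bound.** Let $h$ be a Gaussian sequence with any mean, whose entries have standard deviations $\sigma_k$ with sum $S$. Then
$$\mathbb P(\|h\|_1\le r)\le4r/S.\tag{10}$$
Indeed, on this event the indices with $|h_k|\le2r\sigma_k/S$ carry at least half of $S$. Each index with $\sigma_k>0$ qualifies with probability at most $2r/S$, and Markov's inequality gives (10).

**2. Identification.** For an input of length $N$ with transform $U$, put
$$J'(g)=J(g)+\frac Nn\|g\|_2^2,\qquad p_a=\int Q_a^2|U|^2+\frac Nn.$$
Parseval's identity gives $J'(\phi_{ai})\le p_a$ and $\sum_ap_a\le2N$. By (9) and Hölder's inequality,
$$\sum_{k\ge1}s_k(J')\gtrsim_\kappa\sum_{a\in\mathcal A}\frac{m_a}{\sqrt{p_a}}\gtrsim\sqrt{\Gamma/N}.\tag{11}$$

Give $g$ the Gaussian prior with density proportional to $\exp(-N\|g\|_2^2/(2n\sigma^2))$. After any experiment, adaptive or not, the posterior is Gaussian with covariance $\sigma^2J'^{-1}$. By (10) and (11), every $\ell_1$ ball of radius $\epsilon$ has posterior probability $\lesssim_\kappa\sqrt{N/(\gamma\Gamma)}$. This proves the first bound.

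**3. Two priors.** Suppose that an experiment verifies $\psi$. Suppose also that weights $\alpha_a>0$ satisfy
$$J(\alpha_a\phi_{ai})\le\sigma^2\quad\text{for all }a,i\text{ and every input the experiment can produce}.\tag{12}$$
We claim that
$$\Sigma:=\sum_{a\in\mathcal A}\alpha_am_a\lesssim_\kappa\epsilon\sqrt{\log n}.\tag{13}$$
For an arbitrary experiment, $\alpha_a=\sigma/\sqrt N$ satisfies (12), and (13) gives the bound on $N_{\rm ver}$. For a fixed input, take $\alpha_a=\sigma/\sqrt{p_a}$. Then (13) and the last inequality of (11) give the bound on $N_{\rm fix}$.

To prove (13) we use two priors that are hard to distinguish, in the manner of [7,8]. For $0<\eta\le1$, Part 3 of the Appendix constructs laws $\mu_0,\mu_1$ on $\mathbb R$ and a number $s\asymp\eta/\sqrt{\log n}$ with these properties:

- Under $\mu_0$, $\mathbb E|X|\lesssim\eta s$.
- Under $\mu_1$, $X$ can be coupled to a standard normal $\zeta$ so that $\mathbb E|X-s\zeta|\lesssim\eta s$.
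- After convolution with $\mathcal N(0,1)$, the two laws are within total variation distance $1/(4n)$.

Let $h=\sum_{a,i}X_{ai}\alpha_a\phi_{ai}$, with independent coefficients drawn all from $\mu_0$ or all from $\mu_1$. By (9) and (10), there is $c_2=c_2(\kappa)>0$ such that
$$\mathbb P\Big(\big\|\textstyle\sum\zeta_{ai}\alpha_a\phi_{ai}\big\|_1\le4c_2\Sigma\Big)\le1/20.$$
Put $r=c_2s\Sigma$ and choose $\eta=\eta(\kappa)$ small. By Markov's inequality, $\|h\|_1\le r$ with probability at least $0.95$ under the first prior. Likewise, $\|h\|_1\ge3r$ with probability at least $0.9$ under the second.

Assume $r\ge\epsilon$, and scale the weights down until $r=\epsilon$. Let $g$ be $h$ with its zeroth entry replaced by $1-2\epsilon$, so that $\|g\|_1=1-2\epsilon+\|h\|_1$. The verifier then accepts with probability at least $0.7$ under the first prior, and at most $0.35$ under the second. Part 4 shows that the two laws of the data are within distance $1/4$, a contradiction. Hence $r<\epsilon$, which is (13).

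**4. The data cannot separate the priors.** Change the coefficient laws from $\mu_0$ to $\mu_1$ one at a time. There are at most $n$ steps. In one step, condition on all other coefficients and call the remaining one $x$.

Relative to $x=0$, the likelihood ratio of the data has the form $\exp(xW-x^2I/2)$, and $I\le1$ by (12). Append the observation $x\sqrt{1-I}+\zeta$, with fresh standard normal $\zeta$. This cannot decrease the total variation distance. The likelihood ratio becomes $\exp(xW'-x^2/2)$ for a statistic $W'$.

This ratio has mean one for every real $x$, so $W'$ is standard normal when $x=0$. Thus $W'$ is a sufficient statistic with law $\mathcal N(x,1)$. Each step therefore costs at most $1/(4n)$ in total variation. ∎

The same estimates limit the Bayesian confidence.

**Corollary 6 (Bayesian confidence).** *Consider $\kappa$-sectorial poles and the flat prior.*

*(a) For every experiment of length $N$ and every data set, the confidence in $\psi$ is $\lesssim_\kappa\sqrt{N/(\sigma^2\Gamma)}$.*

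*(b) For every open-loop experiment on the safe system $g=(1-\epsilon,0,0,\dots)$, the expected confidence is at most $\frac12+O_\kappa\big(\sqrt{N/(\gamma\Gamma)}\big)$.*

**Proof.** Since $s_k(J)\ge s_k(J')$, part (a) follows from (10) and (11).

For (b), condition on the input. The expected confidence is $\mathbb P(\|g+h\|_1\le1)$, where $h$ is centred Gaussian with covariance $2\sigma^2J^{-1}$. This event implies that $h_0<0$ or $\sum_{k\ge1}|h_k|\le\epsilon$. The first alternative has probability $1/2$, and the second is bounded by (10) and (11). ∎

### 3.4 Case Study: Three Model Sets

**One time scale.** Let the poles lie in a disc of fixed radius $\rho$. This covers FIR models and the Laguerre models of [1]. The poles are then sectorial with $\kappa=(1+\rho)/(1-\rho)$. Also $\Gamma\asymp_\rho n^2$ and $N_0\lesssim_\rho n^{3/2}$. For all $\sigma\ge\epsilon$, Theorems 3 and 5 give
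$$N_{\rm id}\asymp_\rho\gamma n^2,\qquad N_{\rm ver}\asymp_\rho N_{\rm fix}\asymp_\rho\gamma n^2/\log n.$$

**Many time scales.** Let the poles be $1-2^{-i}$ for $0\le i<n$. Then $\kappa=1$ and $\Gamma=n^3$. Once $\gamma n^2\ge N_0$,
$$N_{\rm id}\asymp\gamma n^3,\qquad N_{\rm fix}\asymp\gamma n^3/\log n,\qquad N_{\rm ver}\lesssim\gamma n^2\log^2n.$$
Thus the first two general bounds of Theorem 3 are sharp, and an open-loop experiment must be randomised to attain the third.

Take $\epsilon=1/2$ and the sample size at which the verifier (8) succeeds. By Corollary 6(a), the confidence is then still $O(\log n/\sqrt n)$, whatever the experiment, and even if the true system is zero.

**Resonances.** By Hölder's inequality, $\Gamma/n^2$ is at most the number of nonempty octaves. The previous example therefore needs exponentially spread time constants. Lightly damped poles give a polynomial gap with polynomial time constants. They also show that the verification bounds of Theorem 5 cannot hold uniformly in $\kappa$. The example reduces to Euclidean norm estimation, the case of the ball in [11].

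**Proposition 7.** *For every even $n$ there is a model set with $T\lesssim n^5$ such that, for $\epsilon=1/2$,*
$$N_{\rm fix}\lesssim\gamma n^{3/2}+N_0,\qquad N_{\rm id}\gtrsim\gamma n^2.$$

**Proof.** Take a Sidon set (one with distinct pairwise sums) of $n/2$ integers in $[M,2M]$, with $n\le M\lesssim n^2$ [17]. Put $L=9M$ and $\delta=c/L^2$. Let $\omega_1,\dots,\omega_n$ be the points $e^{\pm2\pi il/L}$ with $l$ in the set, and take the poles $(1-\delta)\omega_j$. Then
$$g_{k+1}=\delta(1-\delta)^kf(k),\qquad f(k)=\sum_jx_j\omega_j^k\in\mathbb R .$$

Over a period, $f^2$ has mean $\|x\|_2^2$. By the Sidon property, $f^4$ has mean at most $3\|x\|_2^4$. By Hölder's inequality the mean of $|f|$ lies between $\|x\|_2/\sqrt3$ and $\|x\|_2$. For small $c$, it therefore suffices to distinguish $|g_0|+\|x\|_2\le0.9$ from $|g_0|+\|x\|_2\ge1.4$.

We have $G=g_0+\sum_jx_j\Psi_j$, where $\Psi_j(z)=\delta z/(1-(1-\delta)\omega_jz)$. On the circle, $|\Psi_j|\le1=|\Psi_j(\bar\omega_j)|$. At each point, all but at most one of the $|\Psi_j|$ are $\lesssim\delta L$. Let $w$ be arc length plus the uniform distribution on the $\bar\omega_j$. Then $\|G\|_w^2\gtrsim g_0^2+\|x\|_2^2/n$.

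With $O(P+N_0)$ samples, Lemma 1 yields $g_0$ and the $n$ real coordinates of $x$ in independent Gaussian noise. The variances are $v/n$ and $v$, respectively, with $v\asymp\sigma^2n/P$. The unbiased estimate $\|\hat x\|_2^2-nv$ has variance $2nv^2+4v\|x\|_2^2$. So $v=c/\sqrt n$ suffices, that is, $P\asymp\sigma^2n^{3/2}$.

For identification, let $g^{(k)}$ have $g_0=0$ and $x_j=\bar\omega_j^k$. Its entry $k+1$ equals $\delta(1-\delta)^kn$. Over a period of $k$, the mean of $|G^{(k)}|^2$ is $\sum_j|\Psi_j|^2\le2$, so the mean of $J'(g^{(k)})$ is at most $4N$. Jensen's inequality gives $\sum_ks_k(J')\gtrsim n/\sqrt N$. Conclude as in Part 2 of the proof of Theorem 5. ∎

### 3.5 Verifying Systems with Unknown Poles

We now analyse the embedding of a nonlinearly parameterised model set into a linear one.

**Theorem 8.** *Consider all real systems of order at most $n$ whose poles are unknown, $\kappa$-sectorial and of modulus at most $\rho$. Safety can be verified over this class, with margin $\epsilon$ and success probability $3/4$, from*
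$$O_\kappa\big((\gamma n^2+T\sqrt n)\log^5(T/\epsilon)\big)$$
*open-loop samples. Every verifier needs $\gtrsim\gamma n^2/\log n$ samples.*

**Proof.** The class contains the FIR models, so the lower bound follows from Theorem 5.

For the upper bound, let $\beta$ be the Blaschke product with zeros $1-2^{-a}$, for integers $0\le a\le\log_2\frac1{1-\rho}$. Let $\mathcal V'$ be the model set with these poles, each repeated $m\ge n$ times. Write $n'$ for its order and $T'=n'/(1-\rho)$.

If $\lambda$ lies in octave $a$ and $\mu=1-2^{-a}$, then
$$1-\Big|\frac{\lambda-\mu}{1-\mu\lambda}\Big|^2=\frac{(1-|\lambda|^2)(1-\mu^2)}{|1-\mu\lambda|^2}\ge\frac1{2(1+\kappa)^2}.$$
Hence $|\beta(\lambda)|\le\vartheta$ for every admissible pole, with $\vartheta=\vartheta(\kappa)<1$.

Let $S^*$ be the backward shift. Let $X$ be the restriction of $\beta(S^*)$ to the complexified model set of the true poles. It is a contraction, on a space of dimension at most $n+1$, with spectral radius at most $\vartheta$.

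In Schur form, $X$ is a diagonal matrix of norm at most $\vartheta$ plus a strictly triangular matrix of norm at most 2. Products with more than $n$ strictly triangular factors vanish. With $s=(1-\vartheta)/2$, this gives
$$\|X^m\|\le\sum_{i\le n}\binom mi2^i\vartheta^{m-i}\le(2/s)^n(\vartheta+s)^m.$$

Let $g'$ be the $\ell_2$ projection of $g$ onto $\mathcal V'$. The orthogonal complement of $\mathcal V'$ is $z\beta^mH^2$, so $\|g-g'\|_2\le\|X^mg\|_2\le\|X^m\|\|g\|_1$. The difference $g-g'$ has at most $2n'$ poles. By (1), at least half of its $\ell_1$ norm lies in its first $O(T'\log T')$ entries. Hence $\|g-g'\|_1\lesssim T'\|g-g'\|_2$.

Run the estimator (8) for $\mathcal V'$. Compared with data generated by $g'$, the least-squares estimate is shifted by some $h\in\mathcal V'$ with $J(h)\le N\|g-g'\|_1^2$. Lemma 1(a) and (1) give $\|h\|_1\lesssim T'\sqrt{n'}\|g-g'\|_1$.

Every estimate in (8) is shifted by this same $h$. So $\hat F$ changes by at most $4\|h\|_1/\min_j\pi_j\lesssim n'(\log T')^2\|h\|_1$. With probability at least $3/4$, therefore,
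$$\big|\hat F-\|g\|_1\big|\le\epsilon/4+O\big(T'^4\|X^m\|\big)\|g\|_1 .$$
For some $m\lesssim_\kappa n+\log(T/\epsilon)$, the last term is at most $\epsilon\|g\|_1/4$. Comparing $\hat F$ with 1 then gives the correct answer.

Finally, the poles of $\mathcal V'$ are 1-sectorial and occupy $O(\log T)$ octaves, and $n'\lesssim_\kappa n\log^2(T/\epsilon)$. Theorem 3 gives the stated length. ∎

### 3.6 Discussion on the Generalisation of the Results

The upper bounds also cover bounded-time safety, since the proofs apply to $\sum_{k\le t}|g_k|$ after truncating the windows. The error probability can be reduced to any $\delta<1/4$ by taking the median of $O(\log(1/\delta))$ independent copies of $\hat F$. Lemma 1(b) supplies these copies from one proportionally longer experiment.

This paper has shown that the leading cost of safety verification is at most nearly quadratic in the order, for all stable poles, while the cost of identification can be cubic. Some questions remain open. When many octaves are nonempty, our bounds on $N_{\rm ver}$ differ by up to a factor $\log^3n$. The additive term $N_0$ has not been optimised, and it dominates when $\sigma/\epsilon$ is small. We have not characterised the cost for general lightly damped poles, nor treated several inputs, process noise or formulae with disjunctions.

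## Appendix: Derivation of the Bounds in Sections 3.1 and 3.3

### 1. The remaining bounds of Lemma 2

For a finite Blaschke product $\beta$, define $\nu_j(\beta)$ by (3) with $\beta$ in place of $b$. Then (4) holds for $\beta$. By the triangle inequality in $L^2$,
$$\sqrt{\nu_j(\beta_1\beta_2)}\le\sqrt{\nu_j(\beta_1)}+\sqrt{\nu_j(\beta_2)}.\tag{14}$$

Call $\beta$ a *cluster* if it has $m$ zeros $\lambda$, all satisfying $\delta/2<1-|\lambda|\le\delta\le1$ and lying within $\kappa\delta$ of one point $\xi_0$ of the circle. We claim that
$$\nu_j(\beta)\lesssim_\kappa m\,2^{-|j-j_\beta|/2},\qquad j_\beta=\lfloor\log_2(m/\delta)\rfloor.\tag{15}$$

On the circle, $|\beta'|\le4m/\delta$ and $\int|\beta'|=m$. The Taylor coefficients thus satisfy $\sum i|\beta_i|^2=m$ and $\sum i^2|\beta_i|^2\le4m^2/\delta$. By Cauchy–Schwarz, $\sum i^{3/2}|\beta_i|^2\le2m\sqrt{m/\delta}$. With (4), this proves (15) for $j\ge j_\beta$.

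Now let $j<j_\beta$ and $|z|=r_j$. Put $h=|1-z|$ and $d=\sqrt{m\delta h}$. Since $h\ge\delta/m$, we have $d\ge\delta$. We show that
$$\int|\beta(z\xi)-\beta(\xi)|^2d\xi\lesssim_\kappa d.\tag{16}$$

*Case $h\le m\delta$.* Here $h\le d$. If $|\xi-\xi_0|\ge4\kappa d$, every $x$ on the segment $[\xi,z\xi]$ satisfies
$$|\beta'(x)|\le\sum_\lambda\frac{1-|\lambda|^2}{|1-\bar\lambda x|^2}\le\frac{8m\delta}{|\xi-\xi_0|^2}.$$
So $|\beta(z\xi)-\beta(\xi)|\le8d^2/|\xi-\xi_0|^2$ for these $\xi$. Elsewhere it is at most 2. Integration gives (16).

*Case $h>m\delta$.* On the circle, each factor of $\beta$ differs from a unimodular constant by at most $2\delta/|\xi-\lambda|$. So there is a constant $\beta_*$ with $|\beta(\xi)-\beta_*|\lesssim_\kappa\min\{1,m\delta/|\xi-\xi_0|\}$. The left side of (16) is at most $4\|\beta-\beta_*\|_2^2\lesssim_\kappa m\delta\le d$.

Substituting (16) in (3) gives
$$\nu_j(\beta)\lesssim_\kappa2^{-j}\sqrt{m\delta}\int_{|z|=r_j}|1-z|^{-5/2}\lesssim\sqrt{m\delta2^j}.$$
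This completes the proof of (15).

*Arbitrary poles.* A single zero is a cluster with $\kappa=1$. By (14) and (15), $\sum_j\sqrt{\nu_j}\lesssim n$. Since $\nu_j^{2/3}\le\nu_j^{1/2}+\nu_j$, we obtain $\sum_j\nu_j^{2/3}\lesssim n$.

*Sectorial poles.* Each nonempty octave is a cluster, with index $j_a=\lfloor\log_2(2^am_a)\rfloor$. Group the nonempty octaves by the value of $j_a$. Let $\mathcal A$ contain the least member $a_*$ of each group. Within a group, $m_a\le2^{1+a_*-a}m_{a_*}$, so
$$\sum_{a:\,j_a=j_{a_*}}m_a^s\lesssim m_{a_*}^s\qquad(\tfrac12\le s\le1).\tag{17}$$
Treating the factor $z$ of $b$ separately, (14), (15) and (17) give
$$\sqrt{\nu_j}\lesssim_\kappa2^{-j/4}+\sum_{a\in\mathcal A}\sqrt{m_a}\,2^{-|j-j_a|/4}.$$
The indices $j_a$ for $a\in\mathcal A$ are distinct. Young's convolution inequality in $\ell_{4/3}$ yields $\sum_j\nu_j^{2/3}\lesssim_\kappa\sum_am_a^{2/3}$. ∎

### 2. Proof of Lemma 4

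Take $\mathcal A$ as above. Its two required properties follow from (17).

**Pulses within one octave.** Fix $a\in\mathcal A$, and write $m=m_a$ and $\delta=2^{-a}$. Let $\mathcal V_a$ consist of the real sequences with transform $p(z)/\prod(1-\lambda z)$, where the product runs over the octave and $\deg p<m$. With $v_{-1}=0$, define
$$\|v\|_*=\|v\|_1+\delta^{-1}\sum_{t\ge0}|v_t-v_{t-1}|.$$
Then $|v_t|\le\delta\|v\|_*$, and $|V(\xi)|\le\min\{1,\delta/|1-\xi|\}\|v\|_*$ on the circle.

*Claim.* There is $c_1=c_1(\kappa)>0$ such that, for every real $k\in[0,c_1m/\delta]$, some $v\in\mathcal V_a$ satisfies $\|v\|_*\lesssim_\kappa1$ and $v_t\ge\delta/4$ for all integers $t\in[k,k+c_1/\delta]$.

We choose a large $K=K(\kappa)$ below, and then a large $m_0=m_0(\kappa)$.

If $m\le m_0$, take $v_t=\delta\operatorname{Re}\lambda^t$ for a pole $\lambda$ of the octave. Then $\|v\|_*\le3+\kappa$ and $v_t\ge\delta(1-\kappa\delta t)$. So $c_1\le1/(2\kappa(m_0+1))$ suffices.

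If $m>m_0$, put $\eta=K\delta(\log m)/m\le\delta/8$ and $r=1-2\eta$. For $0\le k\le m/(8K\delta)$ and $t\ge0$, define
$$f(t)=r^{t-k}\int_{-\delta}^\delta\Big(1-\frac{|\omega|}\delta\Big)e^{i\omega(t-k)}d\omega=r^{t-k}\,\delta\left(\frac{\sin(\delta(t-k)/2)}{\delta(t-k)/2}\right)^2 .$$
By convexity, $r^{-2s}\le e^{8\eta s}\le\min\{m,1+8K\delta s\}$ for $0\le s\le m/(8K\delta)$. Hence
$$|f(t)|+\delta^{-1}|f'(t)|\lesssim_\kappa\delta(1+\delta|t-k|)^{-3/2},$$
and so $\|f\|_*\lesssim_\kappa1$. Also $f\ge\delta/2$ on $[k,k+1/\delta]$. It remains to show that $f$ lies within $1/4$ of $\mathcal V_a$ in the norm $\|\cdot\|_*$.

By the Hahn–Banach theorem, this distance equals $\sum_tf(t)h_t$ for a sequence $h$ that annihilates $\mathcal V_a$ and has the form
$$h_t=h'_t+\delta^{-1}(h''_t-h''_{t+1}),\qquad|h'_t|,|h''_t|\le1.$$
The transform $H$ of $h$ vanishes at the poles of the octave, with multiplicity. On the disc $|z|\le R:=1-\eta$,
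$$|H(z)|\le\frac1\eta+\frac1\delta+\frac{|1-z|}{\delta\eta}\le\frac3\eta\Big|1+\frac{1-z}\delta\Big|.$$

Apply the Schwarz lemma to $H(z)/(1+(1-z)/\delta)$ on this disc. For $z=re^{i\omega}$ with $|\omega|\le\delta$, it gives
$$|H(z)|\le\frac9\eta\prod_\lambda\Big|\frac{R(z-\lambda)}{R^2-\bar\lambda z}\Big|.$$
Each factor satisfies
$$1-\Big|\frac{R(z-\lambda)}{R^2-\bar\lambda z}\Big|^2=\frac{(R^2-r^2)(R^2-|\lambda|^2)}{|R^2-\bar\lambda z|^2}\gtrsim\frac\eta{\kappa^2\delta}.$$
The product is therefore at most $m^{-cK/\kappa^2}$, which is at most $m^{-2}$ for large $K$. The integral formula for $f$ now yields
$$\Big|\sum_tf(t)h_t\Big|\le r^{-k}\delta\max_{|\omega|\le\delta}|H(re^{i\omega})|\le\sqrt m\cdot\frac{9\delta}\eta\,m^{-2}\le\frac9{\sqrt m}.$$
This is at most $1/4$ for large $m_0$, which proves the claim.

**Separation in frequency.** Take the pulses $v$ for $k=c_1i/\delta$, $0\le i<m$. Let $a'$ be the least nonempty octave with $a'\ge a+L$, where $L=L(\kappa)$ is a large integer. Choose a pole $\lambda'$ in that octave.

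Filter each pulse by $(1-z)/(1-\lambda'z)$, take the real part, and delay it by one step. If no such octave exists, put $a'=\infty$ and omit the filter. Call the results $\phi_{ai}$. A degree count shows that they belong to $\mathcal V$, and clearly $\phi_{ai}(0)=0$.

The impulse response of the filter has $\ell_1$ norm at most $1+\kappa$, so $\|\phi_{ai}\|_1\lesssim_\kappa1$. Its first entry is 1, and its other entries have modulus at most $\kappa2^{-L}\delta$. For large $L$, filtering thus changes each entry of a pulse by at most $\delta/8$. Therefore
$$\max_i|\phi_{ai}(\lfloor t\rfloor+1)|\ge2^{-a}/8\qquad\text{for all real }0\le t\le c_12^am_a.$$
Multiply by $\alpha_a$ and integrate over the disjoint intervals $(c_12^{j_a-1},c_12^{j_a}]$, $a\in\mathcal A$. This gives (9).

On the circle,
$$|\Phi_{ai}(\xi)|\lesssim_\kappa Q_a(\xi):=\min\{1,\ 2^{-a}/|1-\xi|,\ 2^{a'}|1-\xi|\},$$
where the last term is absent if $a'=\infty$. Write $|1-\xi|=2^{-x}$. The sum $\sum_aQ_a^2$ has three parts:

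- Terms with $a\ge x$ are bounded by a geometric series.
- Terms with $a'\le x$ are bounded by $L$ geometric series, since each value of $a'$ arises from at most $L$ octaves.
- At most $L$ terms have $a<x<a'$, since such an $a$ is within distance less than $L$ of the largest nonempty octave not exceeding $x$.

Thus $\sum_aQ_a^2\lesssim L$, and by continuity this also holds at $\xi=1$. Rescaling the $\phi_{ai}$ and $Q_a$ by constants depending on $\kappa$ completes the proof. ∎

### 3. The priors in Theorem 5

Fix a real even Schwartz function $v$ whose Fourier transform equals 1 on $[-1,1]$. For $\Omega\ge1$, put $v_\Omega(x)=\Omega v(\Omega x)$ and $s=\eta/\Omega$. Let $\mathcal N_s$ be the centred normal law of variance $s^2$, and $\delta_0$ the unit mass at zero. Define
$$\varrho=(\mathcal N_s-\delta_0)*v_\Omega .$$
Then $\int\varrho=0$. A second-order Taylor expansion of $v$, whose linear term has mean zero, gives
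$$\int(1+\Omega|x|)\,|\varrho(x)|\,dx\lesssim\eta^2.\tag{18}$$

Let $\varrho_\pm$ be the positive and negative parts of $\varrho$, and let $q$ be their common mass. Set
$$\mu_0=\frac{\delta_0+\varrho_+}{1+q},\qquad\mu_1=\frac{\mathcal N_s+\varrho_-}{1+q}.$$
By (18), $\mathbb E|X|\lesssim\eta s$ under $\mu_0$. Under $\mu_1$, let $X=s\zeta$ with probability $1/(1+q)$, and otherwise draw $X$ from $\varrho_-/q$. Then $\mathbb E|X-s\zeta|\le qs+\int|x|\varrho_-\lesssim\eta s$.

Finally,
$$(1+q)(\mu_1-\mu_0)*\mathcal N_1=(\mathcal N_s-\delta_0)*f,\qquad f=\mathcal N_1-\mathcal N_1*v_\Omega .$$
The Fourier transform $\hat f(\omega)=e^{-\omega^2/2}(1-\hat v(\omega/\Omega))$ vanishes on $[-\Omega,\Omega]$. Hence
$$\|f\|_1\lesssim\|\hat f\|_2+\|\hat f'\|_2\lesssim e^{-\Omega^2/4}.$$
Taking $\Omega$ to be a large absolute multiple of $\sqrt{\log n}$ makes the total variation distance at most $1/(4n)$. ∎
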